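# Full-Batch Sign Descent and Adam Need Not Converge in Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent converges in direction, so training singles out one classifier. Sign gradient descent (SignGD), its momentum variants and Adam are known to maximize the $\ell_\infty$ margin. However, convergence of their direction has been either assumed or deduced from uniqueness of the maximizer. We show that it can fail with exact full-batch gradients and vanishing step sizes.

We give a logistic regression problem with six examples on which SignGD, Signum and Lion fail to converge in direction from every initialization, under every schedule $\eta_t\propto t^{-a}$ with $0<a<1$. The example also applies to Muon. For Adam, we prove non-convergence in logistic regression under a decreasing schedule of order $1/t$, and on a smooth homogeneous model under asymptotically power-law schedules. In every case the loss tends to zero and the margin tends to its maximum.

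## 1 Introduction

The implicit bias of an optimizer is usually described by the limit of $w_t/\|w_t\|$. For gradient descent on separable linear data, this limit exists and is the Euclidean max-margin classifier (Soudry et al., 2018). Ji and Telgarsky (2020) proved that the limit also exists for gradient flow on definable homogeneous models, once the training loss is small.

Recent work extends margin maximization to optimizers used in practice. On linear data it holds for steepest descent (Gunasekar et al., 2018), Adam (Zhang et al., 2024), and normalized steepest descent with momentum (Fan et al., 2025). These results identify a limit direction only when the maximizer is unique, which the $\ell_\infty$ and spectral norms do not guarantee. For smooth homogeneous models, Gronich and Vardi (2026a) characterize the limit directions of continuous-time Adam and Muon under the assumption that these limits exist.

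This leaves a basic question: *do these optimizers converge in direction when they use full-batch gradients and decaying step sizes?*

**Our contributions.** We answer the question negatively for the discrete-time algorithms, as summarized in Table 1.

- For sign methods, one linear dataset defeats every initialization and every power-law schedule with exponent in $(0,1)$. The classifier keeps moving along a segment of max-margin solutions, and some test predictions change infinitely often.
- For Adam, including the default $(\beta_1,\beta_2)=(0.9,0.999)$, the selected max-margin classifier depends on the size of the learning rate. This gives a linear counterexample. A nonlinear counterexample shows that Adam can also sustain a cycle under a power-law schedule.

**Table 1: Overview of the counterexamples.**

| Optimizer | Model | Schedule | Initialization | Result |
|---|---|---|---|---|
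| SignGD, Signum, Lion | linear | $\eta(t+1)^{-a}$ | every | Theorem 3.1 |
| Muon | linear | $\eta(t+1)^{-a}$ | almost every | Section 3.1 |
| Adam | linear | decreasing, $\Theta(1/t)$ | every | Theorem 3.3 |
| Adam | homogeneous, $C^2$ off the origin | $\sim\eta t^{-a}$ | an open set | Theorem 3.4 |

**Technical novelties.** Under sign updates, suitable linear functions of the weights change by fixed multiples of the step size, however small the gradient is. Li et al. (2025) use this fact to analyze SignGD on sparse data. We use it to obtain a quantity that the update conserves modulo one. Decreasing the step size slowly rotates this quantity, which in turn sets the velocity along the max-margin set. For Adam, we prove that small oscillations persist and mask the gradient of another example.

## 2 Preliminaries

**Notations.** We write $\{x\}$ for the fractional part, $x_+=\max\{x,0\}$, and $\tau_t=\sum_{i<t}\eta_i$. Superscripts select coordinates. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\beta_1,\beta_2$. The terms $o(1)$ and the phrase "for large $t$" may depend on the data, schedule and initialization.

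**Loss and margin.** Let $f_i(w)$ be the label times the model output on example $i$. We minimize
$$\mathcal L(w)=\sum_i\ell(f_i(w)),\qquad \ell(z)=\log(1+e^{-z}).$$
All our models are 1-homogeneous, with normalized margin $\gamma(w)=\min_i f_i(w)/\|w\|_\infty$. The iterates *converge in direction* if $w_t/\|w_t\|_\infty$ has a limit.

**Definition 2.1 (Data model A).** The weights are $w=(s,x_1,x_2,x_3,y)\in\mathbb R^5$. The six margins are $s\pm\phi_k$ for $k=1,2,3$, with *residuals*
$$\phi_k=x_k-(1-2p_k)s+\rho_ky,$$
where $(p_1,p_2,p_3)=(p,2p,\sqrt2p)$ and $(\rho_1,\rho_2,\rho_3)=(\rho,2\rho,-\rho)$. Here $p>0$ is a small transcendental number and $0<\rho\le p/10$.

**Definition 2.2 (Data model B).** The weights are $w=(s,x,y)$. The three margins are $s+\phi$, $s-\phi$ and $f_3(s,y)$, with residual
$$\phi=x-bs-b^2h(s,y)$$
and small $b>0$. In the *linear version*, $y\in\mathbb R$, $h=y$ and $f_3=s+y$. In the *nonlinear version*, $y\in\mathbb R^2$, and $h,f_3$ are given in Appendix D.7. In the region visited, $h$ and $f_3$ have first and second derivatives bounded by $C$, and $\partial_sf_3\ge1$.

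**Remarks on the data.** Since $\min\{s+\phi,s-\phi\}\le s$, the margin is at most one in both models. It equals one on a set along which $y/s$ varies.

**Training algorithms.** Let $g_t=\nabla\mathcal L(w_t)$ and $m_{-1}=v_{-1}=0$. A *sign method* has $\beta_1,\beta_2\in[0,1)$ and updates
$$d_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad m_t=\beta_2m_{t-1}+(1-\beta_2)g_t,\qquad w_{t+1}=w_t-\eta_t\operatorname{sgn}(d_t).$$
Ties are broken arbitrarily in $\{\pm1\}$. This is Lion without weight decay (Chen et al., 2023). It is Signum when $\beta_1=\beta_2$ and SignGD when $\beta_1=0$ (Bernstein et al., 2018).

*Adam* (Kingma and Ba, 2015) has $0\le\beta_1\le\beta_2<1$, $\beta_2>0$, and updates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad w_{t+1}=w_t-\eta_tu_t,$$
where $u_t=m_t/\sqrt{v_t}$ and $0/0=0$. As in the $\ell_\infty$ margin literature, the stability constant is zero.

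## 3 Main Results

### 3.1 Sign Methods: Maximal Margin but No Limit Direction

**Theorem 3.1.** For every $\beta_1,\beta_2\in[0,1)$ there are $p,\rho$ with the following property. Run the sign method on data model A from any initialization, with $\eta_t=\eta(t+1)^{-a}$ for any $\eta>0$ and $a\in(0,1)$. Then:

1. **[Loss and margin]** $\mathcal L(w_t)\to0$ and $\gamma(w_t)\to1$.
2. **[Direction]** $\displaystyle\limsup_t\frac{y_t}{\|w_t\|_\infty}-\liminf_t\frac{y_t}{\|w_t\|_\infty}\ge c(1-a)$.
3. **[Prediction]** On a nonempty open set of test inputs, the predicted label changes infinitely often.

**Remark.** With the convention $\operatorname{sgn}(0)=0$, the theorem holds for almost every initialization (Appendix D.4).

**The same example applies to Muon.** Write each input as a diagonal $5\times5$ matrix $Z$ and use the model $\langle W,Z\rangle$. The momentum is diagonal, and exact orthogonalization replaces its diagonal entries by their signs. Thus Muon (Jordan et al., 2024) runs Signum on the diagonal of $W$ and leaves the other entries fixed.

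### 3.2 Adam: Schedule-Dependent Selection and Self-Sustained Cycles

**Condition 3.2.** The step sizes are $\eta_t=\bar\eta_t\big(1+\zeta_t/(t+10)^2\big)$, where:

1. **[Base schedule]** $0<\bar\eta_t\to0$, $t\bar\eta_t\ge6-o(1)$, and $|\log(\bar\eta_t/\bar\eta_{t+1})|\le(1+o(1))/t$.
2. **[Perturbation]** The $\zeta_t$ are independent and uniform on $[0,1]$.

**Remarks on Condition 3.2.** The perturbation excludes exact cancellations. Each realization is an ordinary schedule, so the theorems below also give deterministic counterexamples. Bias correction multiplies $\bar\eta_t$ by $1+O(\beta_2^t)$ and does not affect the proofs.

**Theorem 3.3.** Run Adam on the linear version of data model B, with $b$ small enough in terms of $\beta_1,\beta_2$. Under Condition 3.2, from any initialization, almost surely:

1. **[Loss and margin]** $\mathcal L(w_t)\to0$, $\gamma(w_t)\to1$, and $\|w_t\|_\infty\sim s_t\sim\tau_t$.
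2. **[Selected classifier]** For large $t$, $\log(1/\eta_t)-C\le y_t\le5\log t+1$.
3. **[Direction]** Suppose that
$$\bar\eta_t=\frac{53+47\sin\big(\tfrac1{10}\log\log(t+10)\big)}{t+10}.$$
Then $\eta_t$ is strictly decreasing, $\limsup y_t/s_t>1/7$, and $\liminf y_t/s_t<1/19$. The prediction on the input $(-1/10,0,1)$ changes infinitely often.

For $\bar\eta_t=\lambda/(t+1)$ with $\lambda\ge6$, part 2 places every limit point of $y_t/s_t$ in $[1/\lambda,5/\lambda]$. Rescaling the learning rate therefore changes the selected classifier. Part 3 exploits this by varying $\lambda$ slowly. The next theorem needs no such variation.

**Theorem 3.4.** For every admissible $\beta_1,\beta_2$, there is a nonlinear version of data model B whose margins are Lipschitz, semialgebraic, 1-homogeneous and $C^2$ off the origin, with the following property. Assume Condition 3.2 with $\bar\eta_t\sim\eta t^{-a}$, where $\eta>0$ and $a\in(0,1)$. From each initialization in a nonempty open set, with probability at least $0.99$, Adam satisfies:

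1. **[Loss and margin]** $\mathcal L(w_t)\to0$ and $\gamma(w_t)\to1$.
2. **[Direction]** $y_t/\|w_t\|_\infty$ stays near a fixed polygon surrounding the origin and goes around it infinitely often.

This model belongs to the class on which Ji and Telgarsky (2020) prove directional convergence of gradient flow.

## 4 Proof Sketch

We analyze sign methods in four stages and then turn to Adam. The lemmas assume that $p$ and $b$ are small in terms of $\beta_1,\beta_2$. Complete proofs are in Appendices B–D.

### 4.1 Stage I. The Residuals Shrink to the Step Size

**Lemma 4.1.** For sign methods on model A and Adam on model B, $s_t=s_0+(1+o(1))\tau_t$. Every residual is at most $C\eta_t$ in absolute value for large $t$.

### 4.2 Stage II. Each Residual Becomes a Sawtooth

In model A, define the *lag* and the normalized momentum by
$$D_{k,t}=-\frac{\phi_{k,t}}{2\eta_t},\qquad M_{k,t}=-\frac{(1+\cosh s_t)\,d_t^{x_k}}{2\eta_t}.$$
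Let $J_{k,t}$ be one if $x_k$ decreases at step $t$, and zero otherwise. Let $\sigma_t=(y_{t+1}-y_t)/\eta_t$. The gradient formulas in Appendix C give, exactly,
$$D_{k,t+1}=\frac{\eta_t}{\eta_{t+1}}\Big(D_{k,t}+J_{k,t}-p_k-\frac{\rho_k\sigma_t}{2}\Big),\qquad \sigma_t=\operatorname{sgn}(M_{1,t}+2M_{2,t}-M_{3,t}).\tag{1}$$
Moreover, $J_{k,t}=1$ if $M_{k,t}<0$, and $J_{k,t}=0$ if $M_{k,t}>0$.

**Lemma 4.2.** For large $t$, $-Cp\le D_{k,t}\le1+Cp$. If also $\operatorname{dist}(D_{k,t},\mathbb Z)\ge\sqrt p$, then $D_{k,t}=\{D_{k,t}\}$ and $|M_{k,t}-D_{k,t}|\le Cp$.

Each lag falls slowly from one to zero and then jumps back. Its period is much longer than the optimizer's memory.

### 4.3 Stage III. The Relative Phase Determines the Velocity

Define $\Theta_t=D_{2,t}-2D_{1,t}$ and the continuous, 1-periodic function
$$V(\theta)=1-2\int_0^1\big(1-\xi-2\{2\xi+\theta\}\big)_+\,d\xi.$$

**Lemma 4.3.** There is $N=N(p)\ge10$ such that, if $\rho\le p/N$, then for large $t$,
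$$\frac1N\sum_{i=0}^{N-1}\sigma_{t+i}=V(\Theta_t)+O(\sqrt p),\qquad \frac1N\sum_{i=0}^{N-1}\Theta_{t+i}=-\frac12+O(\sqrt p).$$
Moreover, $V(0)=3/4$ and $V(1/2)=7/8$.

### 4.4 Stage IV. Step-Size Decay Rotates the Phase

**Lemma 4.4.** In the setting of Lemma 4.3, there are real numbers $\vartheta_t\equiv\Theta_t\pmod 1$ such that, for large $t$,
$$|\vartheta_{t+1}-\vartheta_t|\le3/t,\qquad \vartheta_t=-\big(\tfrac12+O(\sqrt p)\big)\,a\log t.$$

The phase completes one turn whenever the step size shrinks by a factor of about $e^2$. Each velocity persists for a constant fraction of the elapsed time, so its effect on the direction does not average out.

### 4.5 Adam. Persistent Oscillations Tie Coordinates Together

In model B, put $r_t=|\ell'(f_3(w_t))|$ and $\partial_j=\partial/\partial y_j$. Appendix C shows that $g_t^x=\omega_t\phi_t$, where $\omega_t=(2+o(1))e^{-s_t}$.

Call $t$ *regular* if both of the following hold:

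- On the unit ball around $w_t$, $h$ is linear and all $|\partial_jh|=1$.
- Either $f_3$ is linear on that ball, or $r_t\le\sqrt{v_t^x}$.

In the linear version, every time is regular.

**Lemma 4.5 (Oscillations persist).** For large $t_0$, with probability at least $1-Cb^{-1}t_0^{-1/2}$, every $t\ge t_0$ for which $t-2$ is regular satisfies
$$\sqrt{v_t^x}\ge c\,\omega_t\,t^{-9/2}.$$

The next lemma uses the weighted norm $\|\cdot\|_t$ from Appendix B, for which $\sqrt{v_t^x}=\|g^x\|_t$.

**Lemma 4.6 (Tied coordinates).** Along any times at which $|\partial_jh(w_t)|\ge1$ and $\|r\,\partial_jf_3\|_t=o(\sqrt{v_t^x})$,
$$u_t^{y_j}=-\operatorname{sgn}(\partial_jh(w_t))\,u_t^x+o(1).$$

We then call $y_j$ *tied*. A tied coordinate copies the motion of $x$, up to sign, and ignores the third example.

## 5 Conclusion and Limitations

Full-batch sign methods and Adam can attain the maximum margin without selecting a classifier. Oscillations whose amplitude tends to zero can move the direction by a fixed amount infinitely often.

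**Limitations.** The examples are specially constructed. Some degeneracy is necessary, because convergence to a uniquely attained maximum margin implies directional convergence. The results are asymptotic and do not cover continuous-time flows or Adam with a fixed positive stability constant. We do not settle whether Adam converges in direction on *linear* models under an *exact power-law* schedule.

## References

- B. Baek, M. Song, C. Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. arXiv:2510.26303, 2025.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- S. Bock, M. Weiß. Non-convergence and limit cycles in the Adam optimizer. ICANN, 2019.
- J. Bolte, C. Combettes, E. Pauwels. The iterates of the Frank–Wolfe algorithm may not converge. Mathematics of Operations Research, 2024.
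- X. Chen et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
- C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664, 2025.
- R. M. Gray. Oversampled sigma-delta modulation. IEEE Transactions on Communications, 1987.
- E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. ICML, 2026a.
- E. Gronich, G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026b.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
- Z. Ji, M. Dudík, R. Schapire, M. Telgarsky. Gradient descent follows the regularization path for general losses. COLT, 2020.
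- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
- B. Li, W. Huang, A. Han, Z. Zhou, T. Suzuki, J. Zhu, J. Chen. On the optimization and generalization of two-layer transformers with sign gradient descent. ICLR, 2025.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- J. Moon. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544, 2026.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- N. Tsilivis, E. Gronich, J. Kempe, G. Vardi. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. arXiv:2410.22069, 2024.
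- B. Wang et al. Does momentum change the implicit regularization on separable data? NeurIPS, 2022.
- C. Zhang, D. Zou, Y. Cao. The implicit bias of Adam on separable data. NeurIPS, 2024.

# Appendix

## A Detailed Related Work

**Implicit bias of adaptive methods.** Tsilivis et al. (2024) show that every limit direction of steepest flow on a homogeneous model is a KKT direction, which allows several limit points. A fixed stability constant gives Adam a Euclidean bias (Wang et al., 2022). Per-sample updates (Baek et al., 2025) and constant or weakly decaying schedules (Gronich and Vardi, 2026b) can also change its bias. In our examples, the $\ell_\infty$ margin is maximized exactly in the limit.

**Non-convergence.** Earlier failures of directional convergence for Euclidean methods use a non-definable model (Lyu and Li, 2020) or a specially designed loss (Ji et al., 2020). We use the logistic loss with linear or semialgebraic models. Non-convergence within an optimal set is also known for Frank–Wolfe (Bolte et al., 2024) and fictitious play (Moon, 2026).

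**Oscillations.** Bock and Weiß (2019) exhibit small limit cycles of constant-step Adam. Cohen et al. (2025) model how oscillations affect the averaged trajectories of adaptive methods. The description of a one-bit feedback loop as a circle rotation is classical in sigma-delta modulation (Gray, 1987), and we use it in Stages II and III.

## B Preliminary Lemmas

Let $\beta=\beta_2$ for Adam and $\beta=\max\{\beta_2,1/2\}$ for sign methods. For a scalar sequence $F$, define
$$\|F\|_t^2=(1-\beta)\sum_{j=0}^t\beta^jF_{t-j}^2.$$
A number inside this norm denotes a constant sequence.

For sign methods, $d_t=\sum_{j\le t}\alpha_jg_{t-j}$, where $\alpha_0=1-\beta_1$ and $\alpha_j=\beta_1(1-\beta_2)\beta_2^{j-1}$ for $j\ge1$. We have $\sum_{j\ge0}\alpha_j=1$ and $|\sum_{j\le t}\alpha_jF_{t-j}|\le C\|F\|_t$.

Call a positive sequence *slow* if its consecutive ratios tend to one. All our schedules are slow.

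**Lemma B.1.** If $A$ is slow, then $\|A-A_t\|_t=o(A_t)$. If also $|\phi_{t+1}-\phi_t|\le C\eta_t$, then for large $t$,
$$\|A\phi-A_t\phi_t\|_t\le A_t\big(o(1)|\phi_t|+C\eta_t\big).$$

*Proof.* For each fixed $j$, $A_{t-j}/A_t\to1$. For each $\epsilon>0$, these ratios are bounded by a constant times $e^{\epsilon j}$. Dominated convergence proves the first claim.

For the second, write
$$A_{t-j}\phi_{t-j}-A_t\phi_t=(A_{t-j}-A_t)\phi_t+A_{t-j}(\phi_{t-j}-\phi_t).$$
The last term, divided by $A_t\eta_t$, is bounded in absolute value by $C(A_{t-j}/A_t)\sum_{i=1}^j\eta_{t-i}/\eta_t$. This tends to $Cj$, and dominated convergence applies again. ∎

**Lemma B.2.** Let $u_t[F]$ be Adam's update for the gradient sequence $F$, and put $U=(1-\beta_2)^{-1/2}$. Then $|u_t[F]|\le U$, $u_t[1]\to1$, and $u_t[\lambda F]=\operatorname{sgn}(\lambda)u_t[F]$ for $\lambda\ne0$. If $\|F\|_t>0$, then
$$|u_t[G]-u_t[F]|\le2U\,\frac{\|G-F\|_t}{\|F\|_t}.$$

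*Proof.* Jensen's inequality and $\beta_1\le\beta_2$ give $|m_t[F]|\le U\|F\|_t$. The first three claims follow from this and the definitions. For the last, use the triangle inequality in
$$u_t[G]-u_t[F]=\frac{m_t[G-F]+u_t[G]\,(\|F\|_t-\|G\|_t)}{\|F\|_t}.\qquad∎$$

## C Gradient

Direct differentiation gives
$$\partial_\phi\big[\ell(s+\phi)+\ell(s-\phi)\big]=\omega(s,\phi)\,\phi,\qquad \omega(s,\phi)=\frac{\sinh\phi}{\phi\,(\cosh s+\cosh\phi)},$$
with $\omega$ extended continuously to $\phi=0$. The function $\log\omega$ is Lipschitz. Also, $\omega=(2+o(1))e^{-s}$ as $s\to\infty$ and $\phi\to0$.

In model A,
$$g^{x_k}=\omega(s,\phi_k)\phi_k,\qquad g^y=\sum_k\rho_kg^{x_k}.$$
In model B, with $\omega_t=\omega(s_t,\phi_t)$,
$$g^x=\omega\phi,\qquad g^{y_j}=-b^2(\partial_jh)\,g^x-r\,\partial_jf_3.\tag{2}$$

In both models, every margin has an $s$-derivative bounded below by a positive constant, so $g^s<0$. Since $\log|\ell'|$ is 1-Lipschitz, $\log|g^s|$ and $\log r$ are Lipschitz in $w$. Steps have size $O(\eta_t)$. Hence $|g_t^s|$, $r_t$ and the weights $\omega$ are slow, uniformly over the initialization and the perturbations $\zeta$.

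## D Proofs

### D.1 Stage I

*Proof of Lemma 4.1.* A sign method has $s_t=s_0+\tau_t$ because $g^s<0$. For Adam, Lemmas B.1 and B.2 give $u_t^s\to-1$. Consequently, for large $t$,
$$q_t:=\frac{\phi_t-\phi_{t+1}}{\eta_t}=u_t^x+b+O(b^2).\tag{3}$$

In either setting, a residual changes by at most $C_1\eta_t$ per step, for a constant $C_1$. Suppose that $t$ is large and $|\phi_t|\ge C_0\eta_t$, where $C_0>C_1$ is a sufficiently large constant.

- For a sign method, Lemma B.1 shows that $d_t^{x_k}$ has the sign of $\phi_{k,t}$. Thus $|\phi_k|$ decreases by at least $(2p_k-|\rho_k|)\eta_t\ge p\eta_t$.
- For Adam, Lemmas B.1 and B.2 give $u_t^x\operatorname{sgn}(\phi_t)\ge1/2$. By (3), $|\phi|$ decreases by at least $\eta_t/4$.

Since $\sum\eta_t=\infty$, we have $|\phi_t|/\eta_t\le C_0$ at arbitrarily late times. Since $\eta_t/\eta_{t+1}\to1$, the same decrements keep this ratio below $C_0+C_1+1$ from then on. ∎

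### D.2 Stage II

*Proof of Lemma 4.2.* Drop the index $k$. By Lemma 4.1, $D_t$ is bounded and $\phi_t\to0$. Applying Lemma B.1 to the slow sequence $\eta_t\omega(s_t,\phi_t)$ gives
$$M_t=\sum_{j\le t}\alpha_jD_{t-j}+o(1).\tag{4}$$
By (1), for large $t$,
$$J_t-3p\le D_{t+1}-D_t\le J_t-p/2.\tag{5}$$

Equation (5) implies $D_{t-j}\le D_t+3pj$ once $t-j$ is large, so (4) gives $M_t\le D_t+Cp$. Thus $D_t<-Cp$ forces $J_t=1$. After enlarging $C$, we have $D_t\ge-Cp$ for large $t$.

Equation (4) now gives $M_t\ge\alpha_0D_t-Cp$. Hence $J_t=1$ requires $D_t\le Cp$. By (5), eventually $D_t\le1+Cp$.

Suppose that $\operatorname{dist}(D_t,\mathbb Z)\ge\sq…rt p$. These bounds imply $D_t\in[\sqrt p,1-\sqrt p]$. Immediately after a jump the lag is at least $1-Cp$, so there was no jump in the preceding $\lfloor1/(4\sqrt p)\rfloor$ steps. Therefore
$$|M_t-D_t|\le3p\sum_jj\alpha_j+2\sum_{j>1/(4\sqrt p)}\alpha_j+o(1)\le Cp.\qquad∎$$

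### D.3 Stage III

*Proof of Lemma 4.3.* Identify the torus $\mathbb T^3$ with $[0,1)^3$ and use the sup-norm distance. Let $P_t=(D_{1,t},D_{2,t},D_{3,t})\bmod1$ and $\mathbf p=(p_1,p_2,p_3)$. Let $\nu_\theta$ be the law of $(\xi_1,\{2\xi_1+\theta\},\xi_3)$, where $\xi_1,\xi_3$ are independent and uniform.

**Equidistribution.** For every continuous $F$, uniformly in $\xi\in\mathbb T^3$,
$$\frac1N\sum_{i<N}F(\xi-i\mathbf p)\longrightarrow\int F\,d\nu_{\xi_2-2\xi_1}.\tag{6}$$
By Weyl's argument it suffices to check the characters $e^{2\pi\mathrm i\langle n,\xi\rangle}$. Since $p$ is transcendental, $\langle n,\mathbf p\rangle$ is an integer only when $n$ is a multiple of $(-2,1,0)$. For those $n$ the two sides agree. For every other $n$, the integral vanishes and the geometric sum is bounded.

**Smoothing.** Let $E$ be the image in $\mathbb T^3$ of the boundary of the unit cube, together with the part of the plane $\xi_1+2\xi_2=\xi_3$ inside it. Define
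$$\chi(\xi)=\min\big\{1,\,(2-\operatorname{dist}(\xi,E)/\sqrt p)_+\big\},$$
$$F_1(\xi)=\operatorname{sgn}(\xi_1+2\xi_2-\xi_3),\qquad F_2(\xi)=\xi_2-2\xi_1.$$
The functions $\chi$, $(1-\chi)F_1$ and $(1-\chi)F_2$ are $C/\sqrt p$-Lipschitz on the torus. Under $\nu_\theta$, each coordinate is uniform and $\xi_3$ is independent of the others. Hence $\int\chi\,d\nu_\theta\le C\sqrt p$.

If $\chi(P_t)<1$, then each lag is at least $\sqrt p$ from the integers, and $|D_{1,t}+2D_{2,t}-D_{3,t}|\ge\sqrt p$. Lemma 4.2 and (1) then give $\sigma_t=F_1(P_t)$ and $\Theta_t=F_2(P_t)$. Thus, for all large $t$,
$$|\sigma_t-((1-\chi)F_1)(P_t)|\le\chi(P_t),\qquad |\Theta_t-((1-\chi)F_2)(P_t)|\le3\chi(P_t).\tag{7}$$

**Averaging.** Choose $N\ge10$ so that (6) has error at most $\sqrt p$ for the three Lipschitz functions. If $\rho\le p/N$, equation (1) shows that $P_{t+i}$ is within $2p$ of $P_t-i\mathbf p$ for $i<N$ and large $t$. Replacing the exact rotation by $P_{t+i}$ therefore costs $O(\sqrt p)$. By (7), the two averages in the lemma equal $\int F_1\,d\nu_{\Theta_t}$ and $\int F_2\,d\nu_{\Theta_t}$, up to $O(\sqrt p)$.

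The second integral is $-1/2$. Integrating over $\xi_3$ shows that the first is $V(\Theta_t)$.

Finally, the positive part in the definition of $V$ consists of triangles of slope $-5$. Their heights are $1$ and $1/2$ when $\theta=0$, and $3/4$ and $1/4$ when $\theta=1/2$. The total areas are $1/8$ and $1/16$, respectively. ∎

### D.4 Stage IV and Proof of Theorem 3.1

*Proof of Lemma 4.4.* Since $p_2=2p_1$ and $\rho_2=2\rho_1$, equation (1) gives
$$\Theta_{t+1}=\frac{\eta_t}{\eta_{t+1}}\big(\Theta_t+J_{2,t}-2J_{1,t}\big).$$
Set $\epsilon_t=1-\eta_{t+1}/\eta_t\sim a/t$. Then $\Theta_{t+1}-\Theta_t\equiv\epsilon_t\Theta_{t+1}\pmod1$. Define
$$\vartheta_0=\Theta_0,\qquad \vartheta_{t+1}=\vartheta_t+\epsilon_t\Theta_{t+1}.$$
Lemma 4.2 bounds the increments. On blocks of length $N$, $\epsilon_t$ is constant up to a factor $1+o(1)$. Summing the second estimate of Lemma 4.3 over these blocks proves the claim. ∎

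*Proof of Theorem 3.1.* Every coordinate is within $\tau_t$ of its initial value, and $s_t=s_0+\tau_t$. Thus $\|w_t\|_\infty\sim\tau_t$, and part 1 follows from Lemma 4.1.

Choose an absolute $\delta>0$ such that $V$ changes by at most $1/100$ over distances of $4\delta$. Choose $p$ so that the $O(\sqrt p)$ errors in Lemmas 4.3 and 4.4 are at most $1/200$, and set $\rho=p/N$.

Fix $\theta_0\in\{0,1/2\}$. By Lemma 4.4, $\vartheta_t\to-\infty$ with vanishing increments. Hence there are arbitrarily large $T$ at which $\vartheta_T$ is within $\delta$ of $\theta_0$ modulo one. Until $T'=\lfloor(1+\delta)T\rfloor$, it remains within $4\delta$. Summing Lemma 4.3 over blocks, on which $\eta_t$ is asymptotically constant, gives
$$\Big|\frac{y_{T'}-y_T}{\tau_{T'}-\tau_T}-V(\theta_0)\Big|\le\frac1{50}.\tag{8}$$

Put $Y_t=y_t/\tau_t$ and $\kappa=(1+\delta)^{a-1}$. The quotient in (8) equals
$$\frac{Y_{T'}-\kappa Y_T}{1-\kappa}+o(1).$$
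Its values for the two choices of $\theta_0$ differ by at least $1/8-1/25>1/12$. Therefore
$$\limsup Y_t-\liminf Y_t\ge\frac{1-\kappa}{12(1+\kappa)}\ge c(1-a).$$

For part 3, take $\lambda$ strictly between these two limits and let $z=(-\lambda,0,0,0,1)$. Then $\langle w_t,z\rangle/\tau_t$ has positive limit superior and negative limit inferior. The same holds for all inputs near $z$. ∎

**Ties.** Fix a finite history of update signs. Then $d_t^{x_k}$ is strictly increasing in the initial value of $x_k$, so it vanishes only on a null set of initializations. There are countably many histories. Ties in $y$ are harmless, because at such times the proof uses only $|\sigma_t|\le1$. This proves the remark after Theorem 3.1.

### D.5 The Dynamics of Adam

*Proof of Lemma 4.5.* Call step $i$ *quiet* if $|q_i|\le i^{-7/2}$. We bound the probability that $t$ is regular and the steps $t-1,t,t+1$ are all quiet.

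Condition on $\zeta_0,\dots,\zeta_{t-1}$, and suppose that $t$ is large and regular. For these three steps, $q_i=\langle\nabla\phi,u_i\rangle$ with a fixed vector $\nabla\phi$. Thus $q_{t-1}$ and $q_t$ are determined, and $q_{t+1}$ is a function of $\eta_t$ alone. We may assume that some admissible $\eta_t$ makes all three steps quiet.

**A quiet gradient decays geometrically.** By (3), $u_i^x=-b(1+O(b))$ at all three steps. In particular, $v_i^x>0$. For $i\in\{t,t+1\}$, put $\xi_i=g_i^x/\sqrt{v_{i-1}^x}$. Then
$$u_i^x=\frac{\beta_1u_{i-1}^x+(1-\beta_1)\xi_i}{\sqrt{\beta_2+(1-\beta_2)\xi_i^2}}.\tag{9}$$
This implies $(1-\beta_1)|\xi_i|\le2b+2b(1+|\xi_i|)$, so $\xi_i=O(b)$. Substituting back gives
$$\xi_i=-b\,\frac{\sqrt{\beta_2}-\beta_1}{1-\beta_1}\,(1+O(b)),\qquad \lambda:=\frac{g_{t+1}^x}{g_t^x}=\sqrt{\beta_2}\,(1+O(b)).\tag{10}$$
Here $\sqrt{\beta_2}>\beta_1$, and $\lambda$ is bounded away from zero and one.

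Since $\omega$ is slow, (10) implies $|\eta_tq_t|\le2|\phi_t|$. Varying $\eta_t$ over its admissible interval therefore changes $\lambda$ by $O(t^{-2})$. So (10) holds on that entire interval.

**The next step is sensitive to $\eta_t$.** Write $\mathsf D=\eta_t\,\mathrm d/\mathrm d\eta_t$. We have $\mathsf D\phi_{t+1}=\phi_{t+1}-\phi_t$ and $\mathsf D\log\omega_{t+1}=o(1)$. Hence
$$\mathsf Dg_{t+1}^x=(\lambda-1+o(1))\,g_t^x.$$
The derivative of (9) in $\xi_i$ is at least $c$ when its arguments are $O(b)$. With (10), this gives $|\mathsf Du_{t+1}^x|\ge cb$.

In every coordinate, $|\partial u_{t+1}/\partial g_{t+1}|\le C/\sqrt{v_{t+1}}$. Since $\log|g^s|$ is Lipschitz, it follows that $\mathsf Du_{t+1}^s=o(1)$.

For $y_j$, write the two terms in (2) at time $t$ as $A+B$. The one-step change of the second term, and its $\mathsf D$-derivative at time $t+1$, are both $o(|A|+|B|)$. Indeed, they are $o(|B|)$ if $f_3$ is linear. Otherwise they are $o(r_t)$, and regularity together with (10) gives $r_t\le Cb^{-3}|A|$. Thus
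$$g_{t+1}^{y_j}=\lambda A+B+o(|A|+|B|).$$
As $\lambda$ is bounded away from one,
$$|\mathsf Dg_{t+1}^{y_j}|\le C(|A|+|B|)\le C\big(|g_t^{y_j}|+|g_{t+1}^{y_j}|\big)\le C\sqrt{v_{t+1}^{y_j}}.$$
Therefore $|\mathsf Du_{t+1}^{y_j}|\le C$, and
$$|\mathsf Dq_{t+1}|\ge cb-Cb^2-o(1)\ge cb/2.$$

**Conclusion.** As a function of $\zeta_t$, $q_{t+1}$ is monotone with slope at least $cb\,t^{-2}$ in absolute value. The probability that all three steps are quiet is thus at most $Cb^{-1}t^{-3/2}$. Take a union bound over $t\ge t_0-2$.

Outside the resulting event, regularity of $t-2$ implies
$$\max_{t-3\le i\le t}|\phi_i|\ge c\,\eta_t\,t^{-7/2}\ge c\,t^{-9/2}.$$
The claim follows because $\beta_2>0$ and $\omega$ is slow. ∎

*Proof of Lemma 4.6.* We first show that for each $\epsilon\in(0,1)$ there is $n$ such that, for large $t$,
$$\beta_2^nv_{t-n}^x\le\epsilon v_t^x.\tag{11}$$
Drop the superscript $x$, and suppose that (11) fails. All sums below run over $t-n<i\le t$. Then
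$$\sum\frac{(1-\beta_2)g_i^2}{v_i}=\sum\Big(1-\frac{\beta_2v_{i-1}}{v_i}\Big)\le\log\frac{v_t}{\beta_2^nv_{t-n}}\le\log\frac1\epsilon.$$
Also $|u_i|\le\sqrt{\beta_2}\,|u_{i-1}|+|g_i|/\sqrt{v_i}$. Cauchy–Schwarz gives
$$\sum|u_i|\le C\big(1+\sqrt{n\log(1/\epsilon)}\big).$$
On the other hand, Lemma 4.1 gives $|\sum q_i|\le C$ for fixed $n$ and large $t$. By (3), $\sum|u_i|\ge nb/2-C$. These bounds contradict each other for large $n$, proving (11).

The sequence $\lambda_t=\partial_jh(w_t)$ is bounded, and its increments tend to zero. Splitting the norm at $t-n$ and using (11) gives
$$\|(\lambda-\lambda_t)g^x\|_t=o(\|g^x\|_t).$$
By (2) and the hypothesis, $\|g^{y_j}+b^2\lambda_tg^x\|_t=o(\|g^x\|_t)$. Lemma B.2 completes the proof. ∎

### D.6 Proof of Theorem 3.3

**Lower bound on $y_t$.** Lemmas 4.1 and B.1 give $\|g^x\|_t\le C\omega_t\eta_t$. For large $t$,
$$r_t/\omega_t\ge\tfrac15\min\{e^{s_t},e^{-y_t}\}.$$
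Fix a large constant $K$. If $y_t\le\log(1/\eta_t)-K$ and $t$ is large, then $r_t\ge e^K\omega_t\eta_t/5$. Comparing $g^y=-b^2g^x-r$ with the constant $-r_t$ in Lemma B.2 gives $u_t^y\le-3/4$.

At such a step, $y_t-\log(1/\eta_t)$ increases by at least
$$\tfrac34\eta_t-(1+o(1))/t\ge\eta_t/2.$$
All its increments tend to zero, and $\sum\eta_t=\infty$. Hence it is eventually at least $-K-1$.

**Upper bound on $y_t$.** Every time is regular, so the bound of Lemma 4.5 holds eventually, almost surely. If $y_t\ge5\log t$, then
$$\|r\|_t\le C\omega_tt^{-5}=o(\sqrt{v_t^x}).$$
Lemma 4.6 gives $u_t^y=-u_t^x+o(1)$. Consider
$$\Psi_t=x_t+y_t-bs_t=(1+b^2)y_t+\phi_t.$$
At these steps, $\Psi_{t+1}-\Psi_t=-(b+o(1))\eta_t$. Since $\phi_t\to0$, we must have $y_t<5\log t$ infinitely often. Each later excursion above this threshold starts with an $o(1)$ overshoot, and $\Psi$ decreases throughout it. Thus $y_t\le5\log t+o(1)$, proving part 2.

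**Loss and margin.** Condition 3.2 gives $\tau_t\ge(6-o(1))\log t$. Hence eventually $0\le y_t\le s_t$ and $|x_t|\le s_t$. Part 1 follows from Lemma 4.1.

**The stated schedule.** With $n=t+10$, differentiation gives $\mathrm d\log\bar\eta/\mathrm dn\le-0.6/n$. This decrease exceeds the perturbation, so $\eta_t$ is strictly decreasing. The same derivative is $-(1+o(1))/n$, so Condition 3.2 holds. With $\theta_t=\frac1{10}\log\log t$, integration gives
$$\frac{\tau_t}{\log t}=53+47\,\frac{\sin\theta_t-0.1\cos\theta_t}{1.01}+o(1).$$
The limit inferior is below $6.3$ and the limit superior is above $99$. Since $\log(1/\eta_t)\sim\log t$, part 2 implies part 3. ∎

### D.7 Proof of Theorem 3.4

The two coordinates of $y$ take turns. One is tied and nearly stationary while the other follows the third example.

**The polygon.** Put $Y=y/s$ and $R(Y_1,Y_2)=(-Y_2,Y_1)$. The map $\Pi(\mu)=1/(16-4\mu)$ sends $[0,0.1]$ into itself, with derivative below $1/50$. Let $\mu_*$ be its fixed point, and set
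$$P=\big(\tfrac12,-\mu_*\big),\qquad Q=\big(\tfrac1{10},\tfrac{4-\mu_*}{5}\big).$$
The *long side* from $P$ to $Q$ points toward $(0,1)$. The *radial side* from $Q$ to $RP$ points toward the origin. The four rotations of these sides form a closed polygon $\Gamma\subset(-1,1)^2$. It is simple, because the polar angle increases strictly on long sides and is constant on radial sides. Fix a thin tubular neighborhood of $\Gamma$.

**The model.** Let $\delta>0$ be small in terms of $\beta_1,\beta_2$. Let $\chi_\alpha$ be a nondecreasing $C^2$ piecewise polynomial that equals zero below $\alpha-\delta$ and one above $\alpha$. Near $PQ$ and the adjacent halves of the radial sides, define
$$H(Y)=Y_1-\tfrac12+\chi_{1/2}(Y_1)(1+Y_2)-\big(1-\chi_{1/10}(Y_1)\big)Y_2.$$
Near the preceding radial midpoint this is $Y_1+Y_2+\frac12$. Near the following one it is $Y_1-Y_2-\frac12$. The rule $H(RY)=-H(Y)$ therefore extends $H$ consistently around the tube. It has these properties:

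- $\partial_1H\ge1$ on the domain of the displayed formula.
- $\partial_2H=0$ near $PQ$ when $1/10\le Y_1\le1/2-\delta$.
- Away from their endpoints, the radial sides have neighborhoods on which $H$ is affine and $|\partial_1H|=|\partial_2H|=1$.

Define $G(Y)=Y_2$ near $PQ$ and the adjacent thirds of the radial sides. Extend it by $G(RY)=G(Y)$, interpolating on the middle thirds. Using $C^2$ semialgebraic cutoffs, extend $H$ and $G$ to compactly supported functions on the plane. For $s>0$, set
$$h=sH(y/s),\qquad f_3=3s+c_1sG(y/s),$$
where $c_1>0$ is small enough that $2s\le f_3\le4s$ and $\partial_sf_3\ge1$.

Finally, multiply the nonlinear terms by a cutoff in $x/s$ that equals one for $|x|\le s$, and extend those terms by zero to $s\le0$. The margins now have the regularity claimed in the theorem. This last cutoff is inactive on the trajectories below.

**Initialization.** Take $s_0$ large, $|\phi_0|<1$, and $Y_0$ close to an interior point of the first third of a radial side. These conditions define an open set.

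Put $t_0=\lceil s_0^{1+a/2}\rceil$. Then $\tau_{t_0}=o(s_0)$, so $Y_{t_0}=Y_0+o(1)$. Also $s_t=o(t)$ for $t\ge t_0$. Here and below, $o(1)$ is uniform over $t\ge t_0$ as $s_0\to\infty$. Appendix C and $|\phi_0|<1$ give this uniformity in Lemmas 4.1, 4.5 and 4.6. We work on the event of Lemma 4.5, whose probability exceeds $0.99$ for large $s_0$.

**Motion inside the tube.** We describe the passage along $PQ$; the other passages are its rotations. Call the parts of this passage with $|Y_1-\frac12|\le2\delta$ or $|Y_1-\frac1{10}|\le2\delta$ the *strips*.

*(i) On a radial side, outside the strips, both coordinates are tied.* In its first third, $h$ and $f_3$ are linear, so times are regular. Whenever $t-2$ is regular, Lemma 4.5 and $f_3\ge2s$ give
$$\frac{r_t+\|r\|_t}{\sqrt{v_t^x}}\le Ce^{-s_t}t^{9/2}=o(1).$$
This makes $t$ regular as long as $h$ remains linear. By induction, the estimate holds along the whole side, and Lemma 4.6 applies.

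*(ii) The coordinate $y_1$ stays tied through both strips and the long side.* From the last third of the preceding radial side onward, $\partial_1f_3=0$. Thus $\|r\,\partial_1f_3\|_t^2$ is multiplied by exactly $\beta_2$ at each step, whereas $v_t^x\ge\beta_2v_{t-1}^x$. Their ratio remains $o(1)$ by (i). Since $\partial_1h\ge1$, Lemma 4.6 applies.

*(iii) Between the strips, $u_t^{y_2}=-1+o(1)$.* Take $n=\lceil Ks_t\rceil$ for a large constant $K$. Since $n=o(t)$, the point $Y$ moved by $O(K\eta_t)=o(1)$ during the last $n$ steps. Throughout those steps, $\partial_2h=0$ and hence $g^{y_2}=-c_1r$. Gradients are bounded, so all earlier steps contribute at most $C\beta_2^{n/2}$ to the weighted norm. This is $o(r_t)$, because $r_t\ge e^{-4s_t}/2$. Lemmas B.1 and B.2 prove the claim.

**The return map.** On an interval where $y_j$ is tied, Lemma 4.6 and the identity $x=bs+b^2h+\phi$ give
$$|\Delta y_j|\le3b\,\Delta s+o(1).$$
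In case (iii), $\Delta y_2=(1+o(1))\Delta s$. By (ii), each strip is crossed while $s$ grows by a factor $1+O(\delta)$. Since $|u_t|\le U$, the point $Y$ moves by $O(\delta)$ during a crossing.

Compare this with the ideal motion in which $y_1$ and $y_2-s$ are constant on the long side, and $y$ is constant on the radial side. Starting at $Y=(\frac12,-\mu)$, it reaches $(\frac1{10},\frac{4-\mu}5)$ and then
$$\big(\Pi(\mu),\tfrac12\big)=R\big(\tfrac12,-\Pi(\mu)\big).$$
During this quarter-turn, $s$ grows by a factor of at most eight. The estimates above show that the actual path follows the ideal one with error $O(b+\delta)+o(1)$, for as long as it stays in the tube. The implied constant depends on $U$ but not on $\delta$.

Choose $\epsilon_0>0$ so that ideal paths with $|\mu-\mu_*|\le\epsilon_0$ stay in the inner half of the tube. Then choose $\delta$ small, $b$ small and $s_0$ large, in this order. The actual path cannot leave the tube during the quarter-turn, and it arrives with
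$$|\mu'-\mu_*|\le\epsilon_0/50+O(b+\delta)+o(1)\le\epsilon_0.$$
The initial radial passage satisfies the same bound if $Y_0$ is close enough to $\Gamma$. By induction, $Y_t$ goes around $\Gamma$ infinitely often.

Finally, $\|w_t\|_\infty=s_t\to\infty$, $\phi_t\to0$ and $f_3\ge2s_t$. Hence $\mathcal L(w_t)\to0$ and $\gamma(w_t)\to1$. ∎
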